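# Tilings, Spectral Sets, and the One-Nat Limit for Noise-Free Precoding with Causally Known Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transmission with a fixed $M$-point real constellation over a channel with additive discrete i.i.d. interference known at the transmitter is considered. Without noise, non-causal knowledge always yields the capacity $\ln M$. It is shown that causal knowledge, or any fixed finite look-ahead, yields $\ln M$ for every interference if and only if the constellation tiles by translations. With a look-ahead of $k$ symbols, the supremum of the loss over all constellations and interferences is exactly $1/(k+1)$ nat. The worst-case loss in causal zero-error capacity is the logarithm of the covering density of the constellation, and is at most $\ln(1+\ln M)$. If the constellation is spectral in the sense of Fuglede, shared entanglement cancels every interference without error in one channel use. The main result is that spectral constellations can approach all of the above worst-case losses simultaneously. Hence the supremum of the gain from entanglement in the causal capacity of the noise-free channel is exactly one nat. The proof constructs spectral sets whose translates, however they are placed, cover the lattice asymptotically no better than randomly placed ones. With Gaussian noise, and with integer constellations and interference, the supremum of the gain differs from one nat by at most the entropy of the rounded noise.

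**Index Terms**

Causal side information, interference, precoding, look-ahead, zero-error capacity, entanglement, translational tiling, spectral sets.

## I. INTRODUCTION

Costa showed that Gaussian interference known non-causally at the transmitter does not reduce the capacity of the additive white Gaussian noise (AWGN) channel [1]. Causal knowledge is weaker. Erez *et al.* [2] proved that, under a power constraint and at high SNR, the worst interference then costs $\frac12\log_2\frac{2\pi e}{12}\approx0.254$ bit.

Farmanbar and Khandani [3] studied the causal problem for a fixed constellation of $M$ points and a discrete interference. They proved that, without noise, an arithmetic progression achieves $\ln M$ against every interference. They also observed that $\{0,1,2,4\}$ does not. This leaves open which constellations lose nothing, how much the others can lose, and what can be done to recover the loss.

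One remedy is to let the transmitter see a few future interference symbols. Another is entanglement shared by the transmitter and the receiver. Entanglement does not increase the capacity of a classical channel without state [4], but Yao and Jafar [5] recently showed that it can do so when the state is known causally. In their additive example, $Y=X+S \pmod 5$ with binary input, the capacity rises from $0.8$ bit to at least about $0.834$ bit.

In this paper, we determine the extreme behavior of the noise-free channel. The constellations that never lose are exactly the translational tiles. The supremum of the loss with look-ahead $k$ is $1/(k+1)$ nat, and the worst-case zero-error loss of a constellation is the logarithm of its covering density. Our main result is that there are constellations that come arbitrarily close to all of the largest possible losses, and yet lose nothing when entanglement is available. The supremum of the gain from entanglement is therefore one nat (about $1.44$ bits). In zero-error capacity, the gain reaches $\ln\ln M-o(1)$ along a sequence of sizes $M$, which is also the best possible.

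The link to entanglement is provided by spectral sets, i.e., sets with an orthogonal basis of characters. Fuglede [6] conjectured that they coincide with tiles. Spectral sets that do not tile were found by Tao in dimension five [7], by Kolountzakis and Matolcsi in dimension three [8], and recently by Zhang in dimension two [9]. These results exclude exact tiling. We need much more, and we show that any such example in a finite group can be amplified, in the same dimension, to spectral sets that cover asymptotically as badly as any set can.

Several ingredients are known in other settings. Axenovich *et al.* [10] related tilings to colorings in which every translate of a set receives all colors, which is the one-shot case of our tiling criterion. Newman [11] showed that the largest covering density of a set of $M$ integers is asymptotic to $\ln M$. The constant of one nat is familiar from minimum entropy set cover [12], and our achievability proof uses the random ordering of Li and El Gamal [13]. Our entangled precoder adapts a quantum coloring construction of Cameron *et al.* [14], and is related to the zero-error codes of Cubitt *et al.* [15].

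Section II reviews tiles and spectral sets, and section III describes the channel. Section IV treats classical precoding, and section V treats precoding with entanglement. The main construction is in section VI. Gaussian noise is added in section VII, and section VIII concludes. All logarithms are natural from here on.

## II. TILES AND SPECTRAL SETS

Let $\mathcal X$ be a set of $M$ elements of an abelian group $G$. It *tiles* $G$ if there is a set $E\subseteq G$ such that every element of $G$ can be written uniquely as $x+e$ with $x\in\mathcal X$, $e\in E$. Taking $R=-E$, we see that $\mathcal X$ tiles if and only if some $R\subseteq G$ satisfies

$$|R\cap(s+\mathcal X)|=1\qquad\text{for all }s\in G. \tag{1}$$

A character of $G$ is a homomorphism into the unit circle. The set $\mathcal X$ is *spectral* if there are characters $\chi_1,\ldots,\chi_M$, called a *spectrum*, such that

$$\sum_{j=1}^M\chi_j(x-x')=0\qquad\text{for all distinct }x,x'\in\mathcal X. \tag{2}$$

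Equivalently, the matrix $(\chi_j(x)/\sqrt M)$ is unitary. Translates of a set have the same spectra. A finite abelian group is a spectral subset of itself, and a cube $\{0,\ldots,K-1\}^d$ is spectral in $\mathbb Z^d$. Neither property depends on the group containing $\mathcal X$, because tilings can be built coset by coset and characters extend from subgroups.

We will combine spectral sets by the following standard rule (cf. [16], [17]).

*Lemma 1:* Let $G'$ be a subgroup of $G$, and let $\pi:G\to G/G'$ be the quotient map. Suppose that $\pi(\mathcal X)$ has the spectrum $\Lambda_1$. Suppose also that every nonempty intersection of $\mathcal X$ with a coset of $G'$ is a translate of a subset of $G'$ with the spectrum $\Lambda_2$. Then $\mathcal X$ has a spectrum that depends only on $\Lambda_1$ and $\Lambda_2$.

*Proof:* Fix an extension $\tilde\psi$ to $G$ of each $\psi\in\Lambda_2$, and take the $|\mathcal X|$ characters $(\varphi\circ\pi)\tilde\psi$ with $\varphi\in\Lambda_1$, $\psi\in\Lambda_2$. The sum in (2) equals

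$$\sum_{\varphi}\varphi(\pi(x-x'))\cdot\sum_\psi\tilde\psi(x-x').$$

The first factor vanishes if $\pi(x)\ne\pi(x')$, and the second vanishes otherwise. ∎

A *seed* in dimension $d$ is a spectral subset of $\mathbb Z_q^d$, for some $q$, that does not tile $\mathbb Z_q^d$. Kolountzakis and Matolcsi [8, Sec. 3] showed that

$$\{(0,0,0),(2,6,6),(4,3,7),(1,4,2),(5,2,4),(6,7,3)\}\subset\mathbb Z_8^3 \tag{3}$$

is spectral. It does not tile, since $6$ does not divide $8^3$.

The preimage of a spectral non-tile under a surjective homomorphism of finite abelian groups is again a spectral non-tile. It is spectral by Lemma 1, and a tiling by the preimage would project to a tiling by the original set. Hence seeds exist for all $d\ge3$. The preprint [9, Thm. 4.1] gives a spectral non-tile in $\mathbb Z_{60}\times\mathbb Z_{12}$, and thus a seed for $d=2$. Our conclusions about real and integer constellations need only (3).

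## III. THE CHANNEL MODEL

As in [3], the channel is

$$Y=X+S+N. \tag{4}$$

The input $X$ belongs to a real constellation $\mathcal X$ of size $M\ge2$, and there is no further input constraint. The interference is i.i.d. on a finite alphabet $\mathcal S$, each element of which has positive probability. It is independent of the message and is not observed by the receiver. The noise $N$ is white Gaussian with power $P_N$, and is independent of the message and the interference. Until section VII we take $P_N=0$.

An encoder with *look-ahead* $k$ chooses $X_i$ as a function of the message and of $S_1,\ldots,S_{i+k}$. We denote the resulting capacity by $C_k$, and write $C$ for the causal case $k=0$. By Shannon's theorem [18],

$$C=\max I(T;Y), \tag{5}$$

where $T$ is a random function from $\mathcal S$ to $\mathcal X$, independent of $S$, and $X=T(S)$. We denote the zero-error capacity with causal encoders by $C_{\mathrm z}$. Shared classical randomness increases none of these capacities, since it can be fixed at its best value.

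In an entanglement-assisted scheme [5], the two ends share a quantum state that is independent of the message and of the interference. The transmitter obtains $X_i$ by a measurement on its part, chosen according to the message, $S_1,\ldots,S_i$, and its earlier outcomes. The receiver decodes by a measurement on its part, chosen according to the received sequence. The channel itself remains classical. We denote the resulting capacity by $C_{\mathrm E}$.

The group $G$ generated by a real constellation is isomorphic to $\mathbb Z^d$ for some $d$. Without noise, $Y$ and $S$ lie in the same coset of $G$, so both ends can subtract a fixed representative of that coset. The worst interference can therefore be sought within $G$, or within any larger subgroup of $\mathbb R$. Conversely, $\mathbb Z^d$ embeds in $\mathbb R$ by means of $d$ rationally independent numbers. For the noise-free channel we may thus assume that $\mathcal X,\mathcal S\subset\mathbb Z^d$, with $d$ arbitrary. We write $\Omega_L=\{0,\ldots,L-1\}^d$.

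## IV. THE NOISE-FREE CHANNEL

With non-causal knowledge, the capacity of the noise-free channel is $\max H(Y|S)=\ln M$ [19]. We measure all losses from this value.

### A. Finite Look-Ahead

*Theorem 1:* For every constellation, every interference, and every $k\ge0$,

$$\frac{\ln M-C}{k+1}\;\le\;\ln M-C_k\;<\;\frac1{k+1}. \tag{6}$$

*Proof:* Attach independent labels $\Theta_y$, uniform on $[0,1]$, to the points $y\in\mathcal S+\mathcal X$. Let $T(s)$ be the $x\in\mathcal X$ that minimizes $\Theta_{s+x}$. The label $\Theta_Y$ of the output has the density $M(1-u)^{M-1}$. If $Y$ were independent of the labels, $\Theta_Y$ would be uniform. By data processing,

$$I(T;Y)\ge I(\Theta;Y)\ge\int_0^1M(1-u)^{M-1}\ln\big(M(1-u)^{M-1}\big)\,du=\ln M-1+\frac1M. \tag{7}$$

An encoder with look-ahead $k$ can treat $k+1$ channel uses as one causal use with the constellation $\mathcal X^{k+1}$. Applying (7) to that constellation gives the second inequality in (6).

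For the first inequality, take a code with look-ahead $k$ and message $W$. Pad it so that its length $n$ is a multiple of $k+1$. Divide the interference and output sequences into blocks $\mathbf S_j$ and $\mathbf Y_j$ of length $k+1$. Let $U_j$ consist of $W$, the output blocks before $j$, and the interference blocks after $j$. The converse of Gel'fand and Pinsker [19] gives, for any encoder,

$$I(W;Y^n)\le\sum_j\big[I(U_j;\mathbf Y_j)-I(U_j;\mathbf S_j)\big]. \tag{8}$$

Fix $j$, and write $\mathbf S_j=(S',S'')$ and $\mathbf Y_j=(Y',Y'')$, where $S''$ and $Y''$ are the last symbols of the block. The earlier output blocks were produced before the encoder could see $S''$. Hence $S''$ is independent of $V=(U_j,S')$, and

$$\begin{aligned}I(U_j;\mathbf Y_j)-I(U_j;\mathbf S_j)&=I(U_j;\mathbf Y_j)-I(U_j;S')\\&\le I(U_j;\mathbf Y_j|S')\\&\le I(U_j;Y''|S')+H(Y'|S')\\&\le I(V;Y'')+k\ln M.\end{aligned} \tag{9}$$

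Given $V$, draw a function $T$, independently of $S''$, such that $T(s)$ has the conditional distribution of the last input of the block given $V$ and $S''=s$. Then $(V,T(S'')+S'')$ has the same distribution as $(V,Y'')$. Data processing and (5) give $I(V;Y'')\le C$. By (8), (9), and Fano's inequality, $(k+1)C_k\le C+k\ln M$. ∎

Thus a positive causal loss is never removed by a finite look-ahead. It decays exactly at the order $1/k$.

### B. Constellations with No Loss

*Theorem 2:* The following statements are equivalent.

1. The constellation $\mathcal X$ tiles.
2. For every interference, a causal encoder can send one of $M$ messages without error in one channel use.
3. There is a $k\ge0$ such that $C_k=\ln M$ for every interference.

*Proof:* Suppose that $R$ satisfies (1). Each of the $M$ sets $R+x$, $x\in\mathcal X$, meets every translate of $\mathcal X$. These sets are disjoint. Indeed, if $r+x=r'+x'$, then both $r$ and $r'$ lie in $(r-x')+\mathcal X$, so $r=r'$ and $x=x'$. The transmitter sends the message $x$ by steering $Y$ into $R+x$. Hence 1 implies 2. Clearly 2 implies 3.

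Assume 3. By Theorem 1, $C=\ln M$ for every interference. Let $S$ be uniform on $\Omega_L$, and let $T$ achieve (5). Since $T$ is independent of $S$,

$$\ln M=I(T;Y)=H(X|S)-I(T;S|Y).$$

Therefore $X$ is uniform given each value of $S$, and $T$ and $S$ are conditionally independent given $Y$.

Fix a value $t$ of $T$ with positive probability, and let $R_L=\{s+t(s):s\in\Omega_L\}$. Suppose that $s\in\Omega_L$ and $y\in R_L\cap(s+\mathcal X)$. Both $\Pr\{T=t,Y=y\}$ and $\Pr\{S=s|Y=y\}$ are positive. By conditional independence, so is $\Pr\{T=t,S=s,Y=y\}$, and hence $y=s+t(s)$. It follows that $|R_L\cap(s+\mathcal X)|=1$ for all $s\in\Omega_L$.

Translate the cubes, together with the sets $R_L$, so that the cubes increase to $\mathbb Z^d$. A subsequence of the indicator functions of the sets $R_L$ converges pointwise, and the limit set satisfies (1). ∎

Arithmetic progressions tile, so Theorem 2 contains [3, Thm. 2]. It also shows that modulo precoding is not always sufficient. The decision regions of a one-shot scheme with $M$ messages that works for all $s\in\mathbb Z^d$ must satisfy (1). For a tile that has no periodic tiling, such as the one found by Greenfeld and Tao [20], these regions cannot be periodic.

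### C. Zero-Error Transmission

A set $R$ meets every translate of $\mathcal X$ if and only if $R-\mathcal X=\mathbb Z^d$. The *covering density* $\theta(\mathcal X)$ is $M$ times the infimum of the densities of periodic sets $R$ with this property.

The bound $\theta(\mathcal X)\le1+\ln M$ is classical [11]. To see it, work modulo a large period and include each point in $R$ with probability $(\ln M)/M$. Then add one point for each translate that was missed. The expected fraction of such translates is at most $1/M$.

*Theorem 3:* The infimum of $C_{\mathrm z}$ over all interferences is $\ln M-\ln\theta(\mathcal X)$.

*Proof:* Let $\mathcal S=\Omega_L$, and let $\tau$ be the smallest size of a set that meets $s+\mathcal X$ for all $s\in\Omega_L$. For a fixed message, the first output takes at least $\tau$ values as $S_1$ varies. For each of these values, fix one $S_1$ that produces it, and repeat the argument with the second output. In $n$ uses, each message can thus produce at least $\tau^n$ output sequences. Different messages must produce disjoint sets of sequences, so

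$$C_{\mathrm z}\le\ln\frac{|\Omega_L+\mathcal X|}{\tau}. \tag{10}$$

Repeating an optimal set with period $L$ shows that $\tau\ge L^d\theta(\mathcal X)/M$. Letting $L\to\infty$ in (10) gives the upper bound.

For the lower bound, note that the transmitter knows the past outputs. We can therefore use Shannon's list reduction for channels with feedback [21]. Let $R$ have period $L$ and density $\rho<1$, and let it meet every translate of $\mathcal X$. Every point belongs to exactly $\rho L^d$ of the sets $R+v$, $v\in\Omega_L$.

Both ends keep a list of the messages that are still possible. They split it as evenly as possible into $L^d$ parts indexed by $v\in\Omega_L$. If the true message is in part $v$, the transmitter steers $Y$ into $R+v$. A list of size $m$ is then reduced to a size of at most $\rho m+L^d$.

Starting with $\lfloor\rho^{-n}\rfloor$ messages, at most $1+L^d/(1-\rho)$ remain after $n$ uses. Any two-point subset of $\mathcal X$ tiles, so by Theorem 2 the remaining list can be resolved in a bounded number of uses. Hence $C_{\mathrm z}\ge\ln(1/\rho)$ for every interference. ∎

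As an example, take $\mathcal X=\{0,1,2,4\}$. Its translates by $3\mathbb Z$ cover $\mathbb Z$. In any covering, consecutive translates are at most $5$ apart, and a gap larger than $3$ must follow a gap of $1$. The smallest density is therefore $1/3$, and the worst-case zero-error capacity is $\ln3$.

## V. PRECODING WITH SHARED ENTANGLEMENT

Entanglement cannot raise the capacity above $\ln M$, with or without noise. To see this, take a code of length $n$ with success probability $P$, and reveal the interference to the receiver. A receiver that guesses the input sequence and simulates the channel decodes correctly with probability at least $PM^{-n}$. This involves no communication, so $PM^{-n}$ is at most the reciprocal of the number of messages. Hence

$$C_{\mathrm E}\le\ln M. \tag{11}$$

The next theorem shows that spectral constellations attain this bound.

*Theorem 4:* Suppose that $\mathcal X$ is spectral and that there is no noise. With one maximally entangled pair of $M$-dimensional systems, a causal encoder can send one of $M$ messages without error in one channel use, for every interference.

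*Proof:* Let $\chi_1,\ldots,\chi_M$ be a spectrum. For $y\in\mathbb Z^d$ and $w\in\mathbb Z_M$, define

$$v_{y,w}=\frac1{\sqrt M}\sum_{j=1}^M\chi_j(y)\,e^{2\pi ijw/M}\,|j\rangle. \tag{12}$$

For fixed $y$, the vectors $v_{y,w}$, $w\in\mathbb Z_M$, form an orthonormal basis. For fixed $s$ and $w$, the vectors $v_{s+x,w}$, $x\in\mathcal X$, form an orthonormal basis by (2). The shared state can therefore be written as

$$\frac1{\sqrt M}\sum_j|j\rangle\otimes|j\rangle=\frac1{\sqrt M}\sum_{x\in\mathcal X}\overline{v_{s+x,w}}\otimes v_{s+x,w}.$$

Given the message $w$ and the interference symbol $s$, the transmitter measures in the basis $\{\overline{v_{s+x,w}}\}_{x\in\mathcal X}$ and sends the outcome $x$. The receiver observes $y=s+x$ and holds the state $v_{y,w}$. It measures in the basis $\{v_{y,w'}\}_{w'\in\mathbb Z_M}$ and obtains $w$. ∎

By Theorems 2 and 4, entanglement increases the capacity of every spectral constellation that does not tile, for some interference. By Theorem 1 and (11), the increase is less than one nat. We now show that it can be arbitrarily close to one nat.

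## VI. SPECTRAL CONSTELLATIONS WITH THE LARGEST LOSS

Fix a seed $B\subset\Gamma=\mathbb Z_q^d$. Let $b=|B|$, which is at least $2$ because a single point tiles. Put

$$\kappa=\frac1{4b^2|\Gamma|},$$

and let $\gamma$ be uniformly distributed on $\Gamma$. We first build a random spectral set that misses any given target with nearly the Poisson probability or more. We then combine many independent copies into one constellation.

### A. Random Trees

The following inequality is the only place where we use the fact that $B$ does not tile.

*Lemma 2:* Let $r\ge2$ and $z_y\in[0,1]$ for $y\in\Gamma$, and let $z=\mathrm E\prod_{y\in B+\gamma}z_y$. Put $u_y=1-z_y^{1/r}$ and $u=1-z^{1/r}$. Then

$$\mathrm E\sum_{y\in B+\gamma}u_y\ge u+\kappa u^2. \tag{13}$$

*Proof:* Let $U=1-\prod_{y\in B+\gamma}(1-u_y)$ and $\mu=\mathrm EU$. Since $r\ge2$ and $0\le U\le1$,

$$1-u=\big(\mathrm E(1-U)^r\big)^{1/r}\ge\sqrt{(1-\mu)^2+\operatorname{Var}U}\ge1-\mu+\tfrac12\operatorname{Var}U.$$

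Thus

$$\mu\ge u+\tfrac12\operatorname{Var}U. \tag{14}$$

If $\mu=0$, then $u=0$ and (13) holds. Assume that $\mu>0$.

By the union bound, $\sum_{y\in B+\gamma}u_y-U\ge0$. Merging two factors before applying the union bound shows that this difference is at least $u_yu_{y'}$ for any distinct $y,y'\in B+\gamma$.

Let $R=\{y:u_y\ge\mu/(2b)\}$. Since $B$ does not tile, (1) fails for $R$. There are two cases.

*Case 1*: Some translate of $B$ contains no point of $R$. For that translate $U<\mu/2$, so $\operatorname{Var}U\ge\mu^2/(4|\Gamma|)$. By (14), the left side of (13) is at least $\mu\ge u+\mu^2/(8|\Gamma|)\ge u+\kappa\mu^2$.

*Case 2*: Some translate of $B$ contains two points of $R$. Then the left side of (13) is at least $\mu+\mu^2/(4b^2|\Gamma|)\ge u+\kappa\mu^2$.

Since $\mu\ge u$, (13) follows in both cases. ∎

Let $G_m=\mathbb Z_{q^m}^d$. Multiplication by $q$ identifies $G_{m-1}$ with the subgroup $qG_m$, and $G_m/qG_m=\Gamma$. Represent the elements of $\Gamma$ by the vectors in $\{0,\ldots,q-1\}^d$. Define random sets $D_m\subseteq G_m$ by $D_0=\{0\}$ and

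$$D_m=\bigcup_{y\in B+\gamma}\big(y+qD_{m-1}^{(y)}\big), \tag{15}$$

where the $D_{m-1}^{(y)}$, $y\in\Gamma$, are copies of $D_{m-1}$, independent of each other and of $\gamma$. Thus $D_m$ is a tree of base-$q$ expansions with an independently translated digit set at each node. Deterministic trees of this type occur as spectra of fractal measures [22].

The set $D_m$ has $b^m$ elements, and contains each point of $G_m$ with probability $p_m=(b/|\Gamma|)^m$. By Lemma 1 and induction, all realizations of $D_m$ have a common spectrum.

For $F\subseteq G_m$, define

$$\lambda(F)=\mathrm E|F\cap D_m|=p_m|F|,\qquad z(F)=\Pr\{F\cap D_m=\emptyset\}.$$

With $F_y=\{h\in G_{m-1}:y+qh\in F\}$, (15) gives

$$\lambda(F)=\mathrm E\sum_{y\in B+\gamma}\lambda(F_y),\qquad z(F)=\mathrm E\prod_{y\in B+\gamma}z(F_y). \tag{16}$$

*Lemma 3:* For every $\delta>0$ there is a constant $A$, depending only on $\delta$ and the seed, with the following property. For every $c\ge2$ there is a depth $m\le A\ln c$ such that

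$$z(F)\ge e^{-(1+\delta)\lambda(F)}\qquad\text{for all }F\subseteq G_m\text{ with }\lambda(F)\le c. \tag{17}$$

*Proof:* Choose $\eta\in(0,\frac12)$ with $(1-\eta)^{-2}\le1+\delta$, and let $g_r(z)=r(1-z^{1/r})$. We say that $\mathcal P(m,\rho,r)$ holds if $\lambda(F)\ge\rho\,g_r(z(F))$ for all $F\subseteq G_m$.

Suppose that $\mathcal P(m-1,\rho,r)$ holds with $r\ge2$. Then (16) and Lemma 2 give, for every $F\subseteq G_m$,

$$\lambda(F)\ge\rho r(u+\kappa u^2),\qquad u=1-z(F)^{1/r}. \tag{18}$$

We use the term $\kappa u^2$ first to increase $\rho$, and then to increase $r$.

First let $r=2$. At every depth, the union bound gives

$$\lambda(F)\ge1-z(F)=2u(1-u/2). \tag{19}$$

In particular, $\mathcal P(0,\frac12,2)$ holds. Use (19) when $u\le2\eta$, and (18) when $u>2\eta$. This shows that $\mathcal P(m-1,\rho,2)$ implies $\mathcal P(m,\rho',2)$ with

$$\rho'=\min\{1-\eta,\ \rho(1+2\kappa\eta)\}.$$

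Hence $\mathcal P(m_0,1-\eta,2)$ holds for some $m_0$ that depends only on $\eta$ and $\kappa$.

Next, for fixed $z$, the quantity $u=1-z^{1/r}$ is nonincreasing in $r$, and

$$\frac{\partial g_r(z)}{\partial r}=u+(1-u)\ln(1-u)\le u^2,$$

with $0\ln0=0$. Integrating from $r$ to $(1+\kappa)r$ gives $g_{(1+\kappa)r}(z)\le r(u+\kappa u^2)$. By (18), $\mathcal P(m-1,\rho,r)$ therefore implies $\mathcal P(m,\rho,(1+\kappa)r)$. It follows that $\mathcal P(m_0+j,1-\eta,2(1+\kappa)^j)$ holds for all $j\ge0$.

Take the least $j$ for which $r=2(1+\kappa)^j\ge c/(\eta(1-\eta))$, and let $m=m_0+j$. Then $m\le A\ln c$ for a suitable $A$. If $\lambda(F)\le c$, the number $x=\lambda(F)/((1-\eta)r)$ is at most $\eta$. Consequently,

$$z(F)\ge(1-x)^r\ge e^{-rx/(1-\eta)}=e^{-\lambda(F)/(1-\eta)^2}\ge e^{-(1+\delta)\lambda(F)}.\qquad∎$$

### B. Construction of the Constellation

For a constellation $\mathcal X$, a cube $\Omega$, and a finite set $R\subset\mathbb Z^d$, define

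$$\nu(R)=\frac{|\{s\in\Omega:R\cap(s+\mathcal X)=\emptyset\}|}{|\Omega|}.$$

This is the fraction of interference symbols for which the output cannot be steered into $R$. It is also the fraction of $\Omega$ left uncovered by the translates $y-\mathcal X$, $y\in R$.

If each point is put in $R$ independently with probability $c/M$, the mean of $\nu(R)$ is at most $e^{-c}$, whatever the constellation is. The following theorem gives spectral constellations for which no choice of $R$ does substantially better.

*Theorem 5:* Suppose that a seed exists in dimension $d$, and let $0<\varepsilon<\frac12$. There are spectral sets $\mathcal X\subset\mathbb Z^d$ of arbitrarily large size $M$, each with a positive integer $L_0$, such that

$$\nu(R)\ge(1-\varepsilon)\exp\Big(-(1+\varepsilon)\frac{M|R|}{|\Omega|}\Big)-M^{-1+\varepsilon} \tag{20}$$

for every finite $R\subset\mathbb Z^d$ and every cube $\Omega=\Omega_L$ whose side is a multiple of $L_0$.

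*Proof:* Let $\delta=\varepsilon/3$, and let $n$ be a large integer coprime to $q$. Take $m$ from Lemma 3 with $c=\ln n$, and write $p=p_m$. Since $m\le A\ln\ln n$, the size $|G_m|$ is bounded by a fixed power of $\ln n$.

We first work in the finite group $G=\mathbb Z_n\times G_m$, using a random version of the layer construction in [17], [9]. Let $D^{(a)}$, $a\in\mathbb Z_n$, be independent copies of $D_m$, and put

$$\mathcal X_0=\bigcup_{a\in\mathbb Z_n}\{a\}\times D^{(a)}.$$

Then $|\mathcal X_0|=nb^m=p|G|$. Every realization of $\mathcal X_0$ is spectral by Lemma 1. For $R\subseteq G$, let $\nu_0(R)$ be the fraction of $s\in G$ for which $s+\mathcal X_0$ misses $R$. Put $\beta(R)=e^{-(1+\delta)p|R|}$.

Fix a nonempty $R$ with $\beta(R)\ge n^{-1+\delta}$, so that $p|R|\le\ln n$. Let $R_{a'}=\{h:(a',h)\in R\}$. The set $(a,h)+\mathcal X_0$ misses $R$ if and only if $D^{(a'-a)}$ misses $R_{a'}-h$ for every $a'$. These events are independent for different $a'$. By (17), they all occur with probability at least $\beta(R)$. It is shown in Appendix I that this implies

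$$\Pr\{\nu_0(R)<(1-\delta)\beta(R)\}\le\exp\Big(-\frac{\delta^2n\beta(R)}{2|R|^2}\Big). \tag{21}$$

Each such $R$ has at most $Q=|G_m|\ln n$ elements, because $p\ge1/|G_m|$. There are at most $|G|^Q$ such sets. The sum of their probabilities (21) is at most

$$\exp\Big(Q\ln|G|-\frac{\delta^2n^\delta}{2Q^2}\Big).$$

This tends to zero, since $Q$ and $\ln|G|$ are bounded by powers of $\ln n$. For large $n$, we can therefore fix a realization of $\mathcal X_0$ such that

$$\nu_0(R)\ge(1-\delta)e^{-(1+\delta)p|R|}-n^{-1+\delta}\qquad\text{for all }R\subseteq G. \tag{22}$$

For the sets not considered above, (22) is immediate: either $R$ is empty or the right side is negative.

We now lift $\mathcal X_0$ to $\mathbb Z^d$, as in [7], [8]. Since $n$ is coprime to $q$, the group $G$ is the quotient of $\mathbb Z^d$ by the lattice $\ell_1\mathbb Z\times\cdots\times\ell_d\mathbb Z$, where $\ell_1=nq^m$ and $\ell_2=\cdots=\ell_d=q^m$. Let $\pi$ be the quotient map. Fix an integer $K$, independent of $n$, with $(1+\delta)(1+1/K)^d\le1+\varepsilon$. Define

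$$\mathcal B=\prod_{i=1}^d\{0,\ldots,K\ell_i-1\},\qquad\mathcal X=\mathcal B\cap\pi^{-1}(\mathcal X_0).$$

Each nonempty intersection of $\mathcal X$ with a coset of the lattice is a cube of side $K$ in lattice coordinates. Hence $\mathcal X$ is spectral by Lemma 1. Its size is $M=K^dp|G|=n^{1+o(1)}$.

Let $L_0=nq^m$. Then $\Omega$ is a union of $|\Omega|/|G|$ cells, each a lattice translate of $\prod_i\{0,\ldots,\ell_i-1\}$. The map $\pi$ is a bijection from each cell to $G$.

Let $R\subset\mathbb Z^d$ be finite. For a cell $P$, let $R(P)$ be the set of $y\in R$ for which $y-\mathcal B$ meets $P$. If $s\in P$ and $y\in R\cap(s+\mathcal X)$, then $y\in R(P)$ and $\pi(y)\in\pi(s)+\mathcal X_0$. By (22), the fraction of $s\in P$ for which $s+\mathcal X$ misses $R$ is thus at least

$$\nu_0\big(\pi(R(P))\big)\ge(1-\delta)e^{-(1+\delta)p|R(P)|}-n^{-1+\delta}. \tag{23}$$

Each $y$ belongs to $R(P)$ for at most $(K+1)^d$ cells. The average of $p|R(P)|$ over the cells of $\Omega$ is therefore at most

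$$\frac{p(K+1)^d|R|\,|G|}{|\Omega|}=\Big(1+\frac1K\Big)^d\frac{M|R|}{|\Omega|}.$$

Average (23) over the cells and apply Jensen's inequality. Since $n^{-1+\delta}\le M^{-1+\varepsilon}$ for large $n$, this gives (20). ∎

In particular, there is a sequence of spectral sets in $\mathbb Z^d$ with $\theta(\mathcal X)=(1-o(1))\ln M$. Asymptotically, no set of the same size has a larger covering density.

### C. The Capacity

We can now state the main result.

*Theorem 6:* Suppose that a seed exists in dimension $d$, as it does for every $d\ge3$. For every $\varepsilon>0$, there are spectral constellations $\mathcal X\subset\mathbb Z^d$ of arbitrarily large size $M$, each with a cube $\Omega$, such that the noise-free channel with interference uniform on $\Omega$ satisfies

$$C_k\le\ln M-\frac{1-\varepsilon}{k+1}\qquad\text{for all }k\ge0, \tag{24}$$

$$C_{\mathrm z}\le\ln M-\ln\ln M+\varepsilon. \tag{25}$$

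With entanglement, the same constellations achieve the rate $\ln M$ causally and without error, for every interference.

*Proof:* Apply Theorem 5 with a small parameter $\varepsilon'$ and a large size $M$. Take a cube $\Omega$ as in that theorem, so large that $\ln|\Omega+\mathcal X|\le\ln|\Omega|+\varepsilon'$. Below, $o(1)$ denotes terms that depend only on $\varepsilon'$ and $M$, and vanish as $M\to\infty$.

It is shown in Appendix II that (20) implies

$$H(Y|T=t)\ge\ln\frac{|\Omega|}M+1-2\varepsilon'-o(1) \tag{26}$$

for every function $t:\Omega\to\mathcal X$. Since $H(Y)\le\ln|\Omega+\mathcal X|$, (5) gives $C\le\ln M-1+3\varepsilon'+o(1)$. The first inequality in (6) now gives (24).

If $R$ meets $s+\mathcal X$ for all $s\in\Omega$, then $\nu(R)=0$, and (20) yields

$$\frac{M|R|}{|\Omega|}\ge\frac{(1-\varepsilon')\ln M+\ln(1-\varepsilon')}{1+\varepsilon'}.$$

Substituting this bound for $\tau$ in (10), we obtain

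$$C_{\mathrm z}\le\ln M-\ln\ln M+\varepsilon'+\ln\frac{1+\varepsilon'}{1-\varepsilon'}+o(1),$$

which gives (25). The last statement is Theorem 4. ∎

Embedding $\mathbb Z^3$ in $\mathbb R$ as in section III, and using Theorems 1 and 3 and (11), we obtain the following.

*Corollary 1:* For the noise-free channel and every $k\ge0$,

$$\sup\,(\ln M-C_k)=\sup\,(C_{\mathrm E}-C_k)=\frac1{k+1}, \tag{27}$$

where the suprema are over all finite real constellations and all discrete interferences. The gain from entanglement in causal zero-error capacity is at most $\ln(1+\ln M)$. It comes within $o(1)$ of this bound along a sequence of constellations with $M\to\infty$.

In (27), the entanglement-assisted encoder has no look-ahead. On the channels of Theorem 6 (with $\varepsilon<1$), it outperforms classical encoders with any fixed finite look-ahead.

## VII. EXTENSION TO GAUSSIAN NOISE

We return to the real channel (4) with $P_N>0$, and take the constellation and the interference to be integer-valued. This fixes the scale of the signal relative to the noise. Let $\lfloor N\rceil$ be the integer nearest to $N$, and put

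$$\zeta=H(\lfloor N\rceil).$$

This number depends only on $P_N$, and tends to zero with $P_N$. For example, $\zeta<0.01$ when $\sqrt{P_N}=0.15$.

*Theorem 7:* Every channel (4) with $\mathcal X,\mathcal S\subset\mathbb Z$ satisfies

$$C_k\ge\ln M-\frac1{k+1}-\zeta. \tag{28}$$

For every $\varepsilon>0$, there are an integer constellation and an integer interference such that, for all $P_N$ and all $k$,

$$C_k\le\ln M-\frac{1-\varepsilon}{k+1},\qquad C_{\mathrm E}\ge\ln M-\zeta. \tag{29}$$

Consequently, the supremum of $C_{\mathrm E}-C_k$ over integer constellations and interferences differs from $1/(k+1)$ by at most $\zeta$.

*Proof:* Let $\hat Y$ and $J$ be the residues of $\lfloor Y\rceil$ and $\lfloor N\rceil$ modulo an integer larger than the diameter of $\mathcal S+\mathcal X$. Then $H(J)\le\zeta$, and the pair $(\hat Y,J)$ determines $X+S$.

Use the random function $T$ from the proof of Theorem 1 on blocks of length $k+1$. We have

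$$I(T;\hat Y^{k+1})\ge I(T;\hat Y^{k+1},J^{k+1})-(k+1)\zeta\ge(k+1)\ln M-1-(k+1)\zeta.$$

This proves (28).

For (29), take $\mathcal X,\Omega\subset\mathbb Z^3$ from Theorem 6. Map them into $\mathbb Z$ by $(y_1,y_2,y_3)\mapsto y_1+Dy_2+D^2y_3$, where the integer $D$ is so large that the map is injective on $\Omega+\mathcal X$. The resulting noise-free channel is a relabeling of the original one. Noise cannot increase $C_k$, since the receiver could add it itself. Hence the first inequality in (29) follows from (24).

Now let the transmitter apply the precoder of Theorem 4 in each channel use, with a fresh entangled pair. This creates a memoryless channel from a symbol $W\in\mathbb Z_M$ to the pair $(\hat Y,\mathsf B)$, where $\mathsf B$ is the quantum system of the receiver. By the Holevo–Schumacher–Westmoreland theorem [23], [24], such a channel supports every rate below the quantum mutual information $I(W;\hat Y\mathsf B)$. The receiver uses a joint measurement over the block.

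Let $W$ be uniform. It can be recovered exactly from $(\hat Y,J,\mathsf B)$, so $I(W;\hat YJ\mathsf B)=\ln M$. Since $J$ is classical, $I(W;J|\hat Y\mathsf B)\le H(J)$. Therefore $I(W;\hat Y\mathsf B)\ge\ln M-\zeta$, which completes (29).

The last statement follows from (11), (28), and (29). ∎

The error term $\zeta$ does not depend on $M$. Thus the noise need not shrink as the constellation grows.

## VIII. CONCLUSION

We studied precoding with a finite constellation against causally known discrete interference. Without noise, the constellations that never lose capacity are exactly the tiles. The supremum of the loss with look-ahead $k$ is $1/(k+1)$ nat, and the worst-case zero-error loss is the logarithm of the covering density.

Spectral constellations lose nothing when the two ends share entanglement, and we constructed spectral constellations whose classical losses approach the largest possible values. This determines the supremum of the gain from entanglement on the noise-free channel. For integer constellations and interference in Gaussian noise, it determines the supremum to within the entropy of the rounded noise.

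The constellations in our construction are very large, and we have not determined the largest gain for a given $M$. The exact supremum of the gain at a fixed positive noise power remains open. So does the largest loss that can persist when entanglement is available.

## APPENDIX I
### CONCENTRATION OF THE UNCOVERED FRACTION

We prove (21) by the coloring method of Janson [25]. Write $\beta=\beta(R)$. For $a\in\mathbb Z_n$, let $\xi_a$ be the fraction of $h\in G_m$ for which $(a,h)+\mathcal X_0$ misses $R$. Then $0\le\xi_a\le1$, $\mathrm E\xi_a\ge\beta$, and $n\nu_0(R)=\sum_a\xi_a$.

The variable $\xi_a$ depends only on the sets $D^{(a'-a)}$ with $R_{a'}\neq\emptyset$. It therefore shares such a set with at most $|R|(|R|-1)$ of the other variables. By greedy coloring, $\mathbb Z_n$ can be split into $\ell=|R|^2$ classes, some possibly empty, such that the variables in each class are mutually independent.

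By convexity, $\mathrm Ee^{-\delta\xi_a}\le1-(1-e^{-\delta})\beta$. Hölder's inequality over the classes gives

$$\mathrm E\exp\Big(-\frac\delta\ell\sum_a\xi_a\Big)\le\prod_a\big(\mathrm Ee^{-\delta\xi_a}\big)^{1/\ell}\le\exp\Big(-\frac{(1-e^{-\delta})n\beta}{\ell}\Big).$$

Using Markov's inequality and $1-e^{-\delta}\ge\delta-\delta^2/2$, we get

$$\Pr\Big\{\sum_a\xi_a<(1-\delta)n\beta\Big\}\le\exp\Big(\frac{n\beta}\ell\Big[\delta(1-\delta)-\delta+\frac{\delta^2}2\Big]\Big)=\exp\Big(-\frac{\delta^2n\beta}{2\ell}\Big).$$

This is (21).

## APPENDIX II
### A LOWER BOUND FOR $H(Y|T=t)$

Assume (20) with parameter $\varepsilon'$. Let $S$ be uniform on $\Omega$, and let $P_t$ be the pmf of $Y=S+t(S)$. At most $M$ values of $S$ lead to any one output, so $f(y)=P_t(y)|\Omega|/M$ lies in $[0,1]$. For $f\in[0,1]$,

$$f\ln\frac1f=\int_0^1\frac{\min\{f,a\}}a\,da-f.$$

Summing over $y$ gives

$$H(Y|T=t)=\ln\frac{|\Omega|}M-1+\int_0^1\frac{\Phi(a)}a\,da,\qquad\Phi(a)=\frac M{|\Omega|}\sum_y\min\{f(y),a\}. \tag{30}$$

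Fix $a\in(0,1]$. Let $R=\{y:f(y)>a\}$ and $c=(1+\varepsilon')M|R|/|\Omega|$. If $S+\mathcal X$ misses $R$, then $Y\notin R$. By (20),

$$\Phi(a)=\frac{ac}{1+\varepsilon'}+\Pr\{Y\notin R\}\ge(1-\varepsilon')(ac+e^{-c})-M^{-1+\varepsilon'}.$$

The minimum of $ac+e^{-c}$ over $c$ is $a(1+\ln(1/a))$. Use this bound for $a\ge1/M$, and use $\Phi(a)\ge0$ for smaller $a$. Then

$$\int_0^1\frac{\Phi(a)}a\,da\ge(1-\varepsilon')\Big(2-\frac{2+\ln M}M\Big)-M^{-1+\varepsilon'}\ln M=2-2\varepsilon'-o(1).$$

Substitution in (30) gives (26).
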